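# The Price of a Finite Master Program in Regularized Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized decomposition methods limit the size of the master program by discarding cuts whose multipliers are zero. In this paper the worst-case cost of this rule is determined for a fixed number of first-stage variables. For 1-Lipschitz objectives on the unit cube, exact cuts, a prescribed starting point and a constant proximal weight $u$, reaching a small error $\varepsilon$ takes $\Theta(1/(u\varepsilon)+u/\varepsilon^3)$ iterations in the worst case, already with five variables. The known dimension-free bound is therefore attained. On the same problems, which depend on $u$ and $\varepsilon$, only $O(1+u/\varepsilon)$ iterations are needed if every cut is kept. The lower bound $\Omega(\varepsilon^{-3})$ also holds, with probability 0.99, for regularized stochastic decomposition on a two-scenario problem. With three first-stage variables, the iteration count can be exponential in the number of second-stage rows. Polynomial lower bounds in fixed dimension are also proved for weights that vary within a given range, for bounded delays in dropping cuts, and for problems without constraints.

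**Keywords:** stochastic programming, decomposition, bundle methods, cut dropping, worst-case complexity

## Introduction

A cutting plane method that keeps every cut must solve ever larger master programs. The usual remedy, studied early on by Eaves and Zangwill [6], is to discard inactive cuts. When the master program has a quadratic proximal term, it is enough for convergence to keep the cuts with positive multipliers (Kiwiel [8], Ruszczyński [13]). Yakowitz [14] and Higle and Sen [7] carried this rule over to stochastic decomposition. The resulting regularized stochastic decomposition (RSD) algorithm holds at most $n+3$ cuts, where $n$ is the number of first-stage variables. In the experiments of [14], discarding the other cuts had little effect on the iteration count. The question studied here is what this economy can cost.

The known upper bounds do not settle the question. Kiwiel [9] proved that $O(\varepsilon^{-3})$ iterations suffice with a fixed weight, and a tuned weight gives $O(\varepsilon^{-2})$ [5]; see [2] for related work on L-shaped methods. The bounds of [5, 9] are independent of $n$ and remain valid when all old cuts are aggregated into one. They give no credit for retaining every active cut. Linear rates are available for polyhedral problems, with constants that depend on their geometry [16], and under piecewise smoothness [10].

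The known lower bounds do not settle it either. The general bound $\Omega(\varepsilon^{-2})$ requires about $\varepsilon^{-2}$ variables, while for fixed $n$ the center of gravity method needs only $O(\log(1/\varepsilon))$ cuts [11]. The exponential examples for the methods of Kelley [12] and Wolfe [4] let the dimension grow. Classical zigzagging in low dimension [3] concerns methods that do not reoptimize over the active set. One might therefore expect a method that retains all active cuts to be fast when $n$ is small.

It is shown here that this expectation fails as badly as the upper bounds allow. With five variables, the dimension-free bound is attained up to a constant factor for every weight. The loss is caused by cut dropping: on the same problems, keeping all cuts reduces the total number of null steps to a constant.

Section 1 states the method and the upper bound. Section 2 constructs a slow cycle in three variables. In Section 3 the cycle is restarted after every change of the incumbent, which gives the main result, Theorem 3. Section 4 contains the comparison with the full master program and the consequences for stochastic programs. Three variations of the method are treated in Section 5.

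## 1. The method and its dimension-free bound

The problem of interest is

$$(\mathbf P)\qquad \text{Min } f(x)=cx+E[Q(x,\tilde\omega)]\quad\text{s.t. } x\in X\subseteq\mathbf R^n,$$

where $Q(x,\omega)=\min\{qy: Wy=\omega-Tx,\ y\ge0\}$. The *error* of $x$ is $f(x)-\min_X f$. A *cut* at $z$ is an affine function $\ell\le f$ with $\ell(z)=f(z)$.

Each example below is a maximum of finitely many affine functions, called *pieces*. It is *normalized* if every piece has a gradient of Euclidean norm at most 1. Such a function is the objective of a one-scenario problem (P) with $c=0$, because

$$\max_j(\omega_j-T_jx)=\min\{y^+-y^-:(y^+-y^-)\mathbf 1-y=\omega-Tx,\ \ y^+,y^-,y\ge0\}.\tag{1}$$

The dual feasible set in (1) is a simplex, and the cuts given by its vertices are the pieces. At every point visited in the lower bounds exactly one piece is largest, so no tie-breaking rule is involved.

**Algorithm: Regularized decomposition (RD)**

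*Step 0.* (Initialize) A point $x_0\in X$, a weight $u>0$ and $\mu\in(0,1)$ are given. Set $z_1=x_0$ and $k=1$.

*Step 1.* (Generate cut) Obtain a cut $\ell_k$ at the candidate $z_k$.

*Step 2.* (Test candidate) If $k=1$ or

$$f(z_k)-f(x_{k-1})<\mu\,(\nu_{k-1}-f(x_{k-1})),\tag{2}$$

then $x_k=z_k$ is the incumbent and $\ell_k$ is the incumbent cut (a *serious* step). Otherwise $x_k=x_{k-1}$ (a *null* step).

*Step 3.* (Drop cuts) Let $J^k$ consist of $\ell_k$, the incumbent cut, and the cuts with positive multipliers in the preceding master program.

*Step 4.* (Solve master program) Let $z_{k+1}$ solve

$$(\mathbf M^k)\qquad \text{Min }\Big\{\max_{\ell\in J^k}\ell(x)+\frac u2\|x-x_k\|^2: x\in X\Big\},$$

and put $\nu_k=\max_{\ell\in J^k}\ell(z_{k+1})$. Increase $k$ and return to Step 1.

Note that $\nu_k\le f(x_k)$.

Step 3 is the rule of [14]. As long as all observations of $\tilde\omega$ are equal, the RSD algorithm of [14] also generates exact cuts for the observed scenario. It then differs from RD in three ways.

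1. After Step 1, each old cut $\ell$ is replaced by $\frac{k-1}{k}\ell+\frac1k\ell_k$.
2. The incumbent cut is then restored to its exact form in some iterations, at least once in every $\tau$.
3. In (2), $f(x_{k-1})$ is replaced by the value of the incumbent cut at $x_{k-1}$. The current cut is used on the left and that of the previous iteration on the right.

This variant will be called RSD$_0$. Its incumbent cut is a convex combination of cuts in which the exact cut $I$ at the incumbent has weight at least $1/\tau$. Hence, whenever $I(z)\le0\le f(z)$,

$$\text{value of the incumbent cut at }z\ \le\ I(z)/\tau+f(z).\tag{3}$$

For RD take $\tau=1$. Throughout, $\alpha$ denotes a positive constant depending only on $\mu$ and $\tau$, unless stated otherwise.

The *target* of a cut is the solution of the master program that contains this cut alone. The following observation is used repeatedly.

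**(∗)** *If every other cut in $J^k$ is strictly below $\ell_k$ at the target of $\ell_k$, then this target is $z_{k+1}$, and only $\ell_k$ has a positive multiplier.*

The update in item 1 does not change whether a cut is strictly below $\ell_k$ at a given point.

The first lemma is essentially in [5, 9]. A proof is included to cover constraints and all weights.

**LEMMA 1.** *Let $X$ be closed and convex, and let all cuts have gradients of norm at most 1. Suppose that every incumbent of RD is within distance $R$ of a minimizer, and put $\Delta(\rho)=\min\{\rho/2,\ \rho^2/(2uR^2)\}$.*

(a) *If $x_k$ has error at least $\rho$, then $f(x_k)-\nu_k\ge\Delta(\rho)$, whichever cuts are retained.*

(b) *RD finds an incumbent with error at most $\varepsilon$ in $O(1+1/(u\varepsilon)+uR^4/\varepsilon^3)$ iterations.*

*Proof.* Let $\Delta_k$ be $f(x_k)$ minus the optimal value of $(\mathbf M^k)$. Evaluating the master objective on the segment from $x_k$ to a minimizer gives

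$$f(x_k)-\nu_k\ge\Delta_k\ge\max_{0\le s\le1}(s\rho-us^2R^2/2)\ge\Delta(\rho).$$

This proves (a). The presence of the incumbent cut gives $\Delta_k\le1/(2u)$.

Suppose step $k+1$ is null, and let $r=\|z_{k+2}-z_{k+1}\|$. Dropping cuts with zero multipliers preserves the solution and value of $(\mathbf M^k)$. Strong convexity therefore gives $\Delta_k-\Delta_{k+1}\ge ur^2/2$.

The new cut exceeds $\nu_k$ at $z_{k+1}$ by at least $(1-\mu)\Delta_k$, and $u\|z_{k+1}-x_k\|\le1$. Hence also $\Delta_k-\Delta_{k+1}\ge(1-\mu)\Delta_k-2r$. Comparing $r$ with $(1-\mu)\Delta_k/4$ yields

$$\Delta_{k+1}\le\Delta_k-u(1-\mu)^2\Delta_k^2/32.$$

Thus $1/\Delta_k$ grows by at least $u(1-\mu)^2/32$ in each null step. An incumbent with error in $(\rho,2\rho]$ therefore lasts $O(1/(u\Delta(\rho)))$ iterations. By (a) and (2) there are $O(\rho/\Delta(\rho))$ such incumbents. Summing the product over $\rho=2^i\varepsilon$ proves (b). □

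## 2. A slow cycle in three variables

The candidates will visit the three coordinate axes in turn. Each cut is almost constant on one face of the orthant and tilts slightly toward the next axis. The preceding cut is a little lower on that axis, so it is dropped one iteration before it would have mattered.

Let $a=(a_0,a_1,a_2)$, let $e_i$ be the unit vectors, and let $[j]$ be the residue of $j$ modulo 3. Fix an integer $N\ge3$ and numbers $B\ge0$ and $0<\eta\le1/(4N)$. Put $\beta_j=\zeta_j=2-j/N$ for $0\le j\le N$, and $\zeta_{N+1}=1/16$. Define the points $v^j=\zeta_je_{[j]}$ and the pieces

$$h_j(a)=(B+\beta_j)a_{[j]}-\eta\zeta_{j+1}a_{[j+1]}-\beta_j^2/2,\qquad 0\le j\le N.\tag{4}$$

**LEMMA 2.**

(a) *For $1\le j\le N$, $h_j$ is the unique largest piece in (4) at $v^j$, with value $B\beta_j+\beta_j^2/2$.*

(b) *The point $v^{j+1}$ minimizes $h_j(a)+\eta\|a\|^2/2$ over $a\ge0$. At this point $h_j>-5/2$, and $h_{j-1}<h_j$ if $j\ge1$.*

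(c) *If $a\ge0$ and $a_0=\max_i a_i>4$, then $h_0$ is the unique largest piece in (4) at $a$, and $h_0(a)\ge(B+1)a_0$.*

*Proof.* If $[k]=[j]$, then $h_k(v^j)=B\beta_j+\beta_j^2/2-(\beta_k-\beta_j)^2/2$. Otherwise $h_k(v^j)<0$. This gives (a).

The minimizer in (b) is found coordinate by coordinate. At this point

$$h_j(v^{j+1})=-\beta_j^2/2-\eta\zeta_{j+1}^2\ge-\beta_j^2/2-1/N,$$

whereas $h_{j-1}(v^{j+1})=-\beta_{j-1}^2/2<-\beta_j^2/2-1/N$.

In (c) we have $h_0(a)\ge(B+2-2\eta)a_0-2\ge(B+1)a_0$ and $h_k(a)\le(B+\beta_k)a_0-\beta_k^2/2$. Hence, for $k\ge1$,

$$h_0(a)-h_k(a)\ge(2-\beta_k)(a_0-2)-2\eta a_0\ge(a_0/2-2)/N>0.\qquad\square$$

**THEOREM 1.** *If $\varepsilon\le\alpha$ and $u\varepsilon\le\alpha$, there is a normalized $f$ on $[0,1]^3$ for which the origin has error at least $2\varepsilon$, and both RD and RSD$_0$, started at the origin, keep it as the incumbent for at least $\alpha/(u\varepsilon)$ iterations.*

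*Proof.* Put $G=16\tau$, $\delta=8G\varepsilon$ and $\eta=8G^2u\varepsilon$. Let $N$ be the largest multiple of 3 not exceeding $1/(4\eta)$. For small $\alpha$ we have $N\ge3$ and $1/\delta\ge5$. Take $B=2$ and define

$$I(a)=-9\tau(a_0+a_1+a_2),\qquad g=\max\{I,h_0,\dots,h_N\},\qquad f(x)=8\varepsilon\, g(x/\delta).$$

The pieces of $g$ have gradients of norm at most $G$, so $f$ is normalized. In the variable $a=x/\delta$, the method minimizes $g$ over $[0,1/\delta]^3$ with weight $\eta$. Since $g(0)=0$ and $g(\mathbf 1/12)\le-1/4$, the origin has error at least $2\varepsilon$.

The first cut is $I$, and its target is $s\mathbf 1$ with $s>4$. By Lemma 2(c), the second cut is $h_0$.

Suppose that $h_j$, $j<N$, has just been generated and that the incumbent is still the origin. The only other cuts in the master program are the preceding cut and the incumbent cut. At $v^{j+1}$ we have $I\le-9\tau$ and $0\le g\le6$. By (3), the incumbent cut is at most $-3$ there. Lemma 2(b) now shows that (∗) applies. The next candidate is $v^{j+1}$, and by Lemma 2(a) the next cut is $h_{j+1}$.

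At each of these candidates $g\ge2$, so the left side of (2) is at least 2. Every cut has a value in $[-2,0]$ at the origin and $\nu_k\le0$, so the right side is less than 2. The steps that generate $h_0,\dots,h_N$ are therefore all null. □

## 3. Worst-case complexity

Theorem 1 accounts for the term $1/(u\varepsilon)$ in Lemma 1. The term $u/\varepsilon^3$ requires about $u/\varepsilon$ serious steps, each preceded by about $\varepsilon^{-2}$ null steps. The difficulty is that the accurate cut found at the end of one cycle survives the serious step and would prevent a second cycle.

Two more variables overcome this. A variable $w$ jumps back and forth across a valley, so that the surviving cut is a poor one at the new incumbent. A variable $t$ runs along the valley and supplies the descent that makes the jump a serious step.

Put

$$\Lambda=\sqrt{34/(1-\mu)},\qquad A=16(\Lambda^2+14),\qquad B=A+14,\qquad C=64\tau A.$$

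Let $g(w,a)$ be the maximum of the pieces (4) and the six pieces

$$\begin{aligned}
U^\pm&=-1\pm w+Aa_1-\eta a_2/16,\\
V^\pm&=11/2\pm4w+Aa_2,\\
I^\pm&=14+C(\pm3w-6-a_0-a_1-a_2).
\end{aligned}\tag{5}$$

Consider the objective $F=-\Lambda t+g(w,a)$, with proximal term

$$\tfrac12(t-\bar t)^2+\tfrac12(w-\bar w)^2+\tfrac\eta2\|a-\bar a\|^2$$

at the incumbent $(\bar t,\bar w,\bar a)$. The feasible set is a box in which $a$ ranges over $[0,S]^3$ and $w$ ranges over a symmetric interval containing $[-6,6]$.

A *round* is said to begin at $(\bar t,\pm2,0)$ in two cases: when this point is the starting point, and when it has just become the incumbent after (∗) applied to the cut $V^\mp$.

**LEMMA 3.** *Let $N$ be a multiple of 3 with $12C\le N\le1/(4\eta)$, and let $S\ge6C$. Suppose a round of RD or RSD$_0$ begins at $(\bar t,\pm2,0)$, and the value $t=\bar t+\Lambda$ is feasible. Then, after $N+3$ null steps, a round begins at $(\bar t+\Lambda,\mp2,0)$.*

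*Proof.* By symmetry let $\bar w=2$. The incumbent cut is then $I^+$. All cuts share the term $-\Lambda t$, so every candidate has $t=\bar t+\Lambda$. This term is omitted until the incumbent test is examined.

*The first candidate.* The master program contains $I^+$ and at most one other cut, which is $V^-$ or a proper convex combination of $V^-$ and $I^+$. Its solution is therefore the target of $(1-\theta)V^-+\theta I^+$ for some $\theta\in[0,1]$. If $\theta<1$, then $I^+\le V^-$ at this solution. There

$$a_0=a_1=\min\{C\theta/\eta,\,S\}\ge a_2,$$

and $w$ is the feasible value nearest to $6-(3C+4)\theta$. There are two cases.

- If $C\theta\le1/4$, then $5\le w\le6$ and $a_2=0$. The inequality $I^+\le V^-<0$ gives $a_0>9/2$.
- If $C\theta>1/4$, then $a_0\ge6C$ and $|w|\le3C$.

In both cases $I^\pm<0$, and $U^\pm$ and $V^\pm$ are at most $Aa_0+6+4|w|<(B+1)a_0$. By Lemma 2(c), the next cut is $h_0$.

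*The remaining candidates.* While the incumbent is unchanged, the method proceeds as in Table 1.

*Table 1.* One round. All values are taken at the target of the new cut.

| New cut | Target $(w,a)$ | Its value | Preceding cut | Largest piece |
|---|---|---|---|---|
| $h_0$ | $(2,v^1)$ | $>-5/2$ | $V^-=-5/2$ | $h_1$ |
| $h_j$, $0<j<N$ | $(2,v^{j+1})$ | $>-5/2$ | $h_{j-1}<h_j$ | $h_{j+1}$ |
| $h_N$ | $(2,e_1/16)$ | $>-5/2$ | $h_{N-1}<h_N$ | $U^+=1+A/16$ |
| $U^+$ | $(1,e_2/16)$ | $-\eta/256$ | $h_N=-1/2$ | $V^+=19/2+A/16$ |
| $V^+$ | $(-2,0)$ | $-5/2$ | $U^+=-3$ | $I^-=14$ |

The three middle columns follow from Lemma 2(b) and substitution in (5). For the last column, note first that $I^\pm<0$ in the first four rows.

- In the first two rows, Lemma 2(a) applies, and $U^\pm,V^\pm\le27/2+A\beta_{j+1}<B\beta_{j+1}$.
- In the next two rows, every $h_k$ is at most $(B+2)/16-1/2=A/16+1/2$. The pieces $U^\pm$ and $V^\pm$ are compared directly, using $A/16>14$.
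- In the last row, every piece other than $I^-$ is at most $27/2$.

At each target, $I^+\le14-4\tau A$ and $0\le g\le2A+30$. By (3), the incumbent cut is at most $44-2A<-3$. Hence (∗) applies in every row, which verifies the table by induction.

*The incumbent test.* Let $\gamma$ and $\gamma'$ be the two values assigned to the incumbent in (2), and let $\nu$ be the model value, all without the term $-\Lambda t$. The test reads

$$g(z)-\gamma-\Lambda^2<\mu(\nu-\gamma'-\Lambda^2).\tag{6}$$

At the incumbent, all cuts generated in the round have values in $[-2,14]$, except the last cut $I^-$. Its value is $14-12C$, and RSD$_0$ gives it weight at most $1/N\le1/(12C)$. Hence $\gamma,\gamma'\in[-3,14]$. Also $\nu\le14$.

At every candidate but the last, $g(z)\ge A/16=\Lambda^2+14$. The left side of (6) is then nonnegative and the right side is negative, so the step is null.

At the last candidate, $g(z)=14$ and $\nu=-5/2$. The left side is at most $17-\Lambda^2=-17-\mu\Lambda^2$, and the right side exceeds this number. The step is serious, and a new round begins. □

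**THEOREM 2.** *If $\varepsilon\le\alpha$ and $u\ge12\varepsilon$, there are a normalized $f$ on $[0,1]^5$ and a starting point such that, for both RD and RSD$_0$, $x_k$ has error at least $2\varepsilon$ for all $k\le\alpha u/\varepsilon^3$.*

*Proof.* The pieces of $F$ have gradients of norm at most $G=4C$. Put

$$d=\frac{4\varepsilon}{u\Lambda},\qquad \sqrt\eta=\frac{4G\varepsilon}{\Lambda},\qquad x=\big(dt,\ \tfrac12+dw,\ d\sqrt\eta\,a\big),\qquad f(x)=ud^2F(t,w,a).$$

The pieces of $f$ have gradients of norm at most $udG/\sqrt\eta=1$. After division by $ud^2$, the master programs for $f$ are those of Lemma 3.

Let $N$ be the largest multiple of 3 not exceeding $1/(4\eta)$, so that $N$ is of order $\varepsilon^{-2}$. Since $d<1/12$ and $S=1/(d\sqrt\eta)$, the hypotheses of Lemma 3 hold for small $\varepsilon$.

Start at $(t,w,a)=(0,2,0)$. Each round increases the first coordinate of the incumbent by $4\varepsilon/u\le1/3$, and $f$ has slope $-4\varepsilon$ in this coordinate. While the coordinate is at most $1/2$, the lemma applies and the error is at least $2\varepsilon$. This is the case for at least $u/(8\varepsilon)$ rounds, each longer than $N$. □

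**THEOREM 3.** *Fix $n\ge5$ and $\mu$. For all sufficiently small $\varepsilon$ and all $u>0$, the worst-case number of iterations that RD needs to find an incumbent with error at most $\varepsilon$, over normalized objectives on $[0,1]^n$ and starting points, is*

$$\Theta\Big(\frac1{u\varepsilon}+\frac u{\varepsilon^3}\Big).$$

*Proof.* The upper bound is Lemma 1 with $R=\sqrt n$. For the lower bound, use Theorem 1 if $u<12\varepsilon$ and Theorem 2 otherwise. In each range the term supplied by the theorem dominates the other up to a constant. Variables on which $f$ does not depend stay at their initial values. □

With $u=1$ the count is of order $\varepsilon^{-3}$. With the best weight it is of order $\varepsilon^{-2}$, which the subgradient method attains with no master program at all.

## 4. Consequences

The next result shows that cut dropping is what makes these examples slow.

**THEOREM 4.** *Suppose RD retains every cut, each cut being a piece. It then finds an incumbent with error at most $\varepsilon$ in $O(1)$ iterations on the problem of Theorem 1, and in $O(u/\varepsilon)$ iterations on that of Theorem 2. In both cases only $O(1)$ of these steps are null. The constants depend only on $\mu$ and $\tau$.*

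*Proof.* Measure values in the units of $g$. The unit is $8\varepsilon$ in the first problem and $ud^2$ in the second. By (4),

$$g\ge(B+1-2\eta)\max_i a_i-2\ge-2.$$

In the first problem, all incumbents and minimizers satisfy $g\le0$, and hence $a\in[0,1]^3$. We may therefore take $R=\sqrt3\,\delta$, so that $uR^2=24\varepsilon\eta\le2\varepsilon$. In the second problem take $R=\sqrt5$. In both cases Lemma 1(a) shows that $f(x_k)-\nu_k$ is at least $\alpha$ units while the error exceeds $\varepsilon$. The initial errors are $O(1)$ and $O(u/\varepsilon)$ units, respectively. This bounds the number of serious steps.

In a null step, the new cut exceeds every earlier cut at the candidate by at least $(1-\mu)\alpha$ units. In particular, it has not been generated before. For $j<N$ and $[j]=i$,

$$h_j=\beta_js-\beta_j^2/2+Ba_i+\eta a_{[i+1]}/N,\qquad s=a_i-\eta a_{[i+1]}.\tag{7}$$

If $3\le j\le N-4$ and $h_j$ is a largest piece, comparison with $h_{j\pm3}$ gives $|s-\beta_j|\le3/(2N)$. It follows that $h_j-h_k\le(\beta_j-\beta_k)^2$ for all $k<N$ with $[k]=i$.

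Within each residue class, the slopes of such cuts found in null steps are thus at least $\sqrt{(1-\mu)\alpha}$ apart. They lie in $[1,2]$, so there are $O(1)$ of them. Only $O(1)$ other pieces exist. □

RSD as stated in [14] uses $u=1$ and starts at a solution of the mean-value problem. For a one-scenario problem this point is already optimal, but a rare second scenario removes the advantage.

**COROLLARY 1.** *For every sufficiently small $\varepsilon$ there is a problem (P) with $X=[0,1]^5$, two scenarios, a compact dual feasible set and 1-Lipschitz recourse functions, with the following property. With probability at least 0.99, the incumbent $x_k$ of RSD, started at the mean-value solution, has error greater than $\varepsilon$ for all $k\le\alpha\varepsilon^{-3}$.*

*Proof.* Let $f_0$ and $x_0$ be given by Theorem 2 with $u=1$, and let $K=2+\max_X|f_0|$. Let $\xi=2K/p$ with probability $p$, and $\xi=0$ otherwise. Put

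$$Q(x,\xi)=\max\{f_0(x)-\xi,\ \|x-x_0\|_\infty-K\}.$$

This has the form (1) with a random right-hand side. On $X$ it equals $f_0$ when $\xi=0$, and $\|x-x_0\|_\infty-K$ when $\xi\ge2K$. Since $E\xi=2K$, the unique mean-value solution is $x_0$.

For small $p$, the first $\alpha\varepsilon^{-3}$ observations are all zero with probability at least 0.99. On this event RSD coincides with RSD$_0$ applied to $f_0$. Its incumbents then have true error at least $2\varepsilon(1-p)-p$, which exceeds $\varepsilon$ for small $p$. □

The examples have many pieces, but the first one does not need a large second stage. The representation below uses the folding idea of [1, 15].

**COROLLARY 2.** *For every large $r$ there is a one-scenario problem (P) with complete recourse, three first-stage variables, $O(r)$ second-stage rows and columns, and data of $O(r)$ bits each, on which RD with $u=1$ stays at a nonoptimal starting point for more than $2^r$ iterations.*

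*Proof.* In Theorem 1 choose $\varepsilon$ so that $1/(4\eta)=N=3\cdot2^r$. In each residue class, the slopes in (7) form a set $\{b\pm d_1\pm\dots\pm d_r\}$ with $d_l=2^{-l-1}$. Put $y_1=|s-b|$ and $y_{l+1}=|y_l-d_l|$. The distance from $s$ to this set is $y_{r+1}$, so

$$\max_j\Big(\beta_js-\frac{\beta_j^2}2\Big)=\frac{s^2-y_{r+1}^2}2=bs-\frac{b^2}2+\sum_{l=1}^r\Big(d_ly_l-\frac{d_l^2}2\Big).$$

Now minimize the right side subject only to $y_1\ge|s-b|$ and $y_{l+1}\ge|y_l-d_l|$ for $l<r$. The minimum is attained with equalities. Indeed, by backward induction, the optimal cost of the later terms is Lipschitz in $y_l$ with constant $\sum_{i>l}d_i<d_l$.

Adding one variable that bounds $I$, $h_N$ and the three families (7) expresses $g$ by a linear program of the stated size. This program is feasible for every right-hand side. Since $g$ is differentiable at every candidate, all optimal dual solutions give the same cut. □

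## 5. Variations of the method

Implementations often adjust the weight, or wait before dropping an inactive cut. In addition, the examples so far rely on the constraints $a\ge0$. This section treats each of these points separately, for RD.

**THEOREM 5.** *Let $\varepsilon\le\alpha$ and $\bar u\ge16\varepsilon$. There is a normalized $f$ on $[0,1]^4$ for which the origin has error at least $2\varepsilon$, and RD started there keeps it as the incumbent for at least $\alpha\varepsilon^{-2}$ iterations, however the weights $u_k\in[16\varepsilon,\bar u]$ are chosen.*

*Proof.* Put $\sqrt\eta=56\varepsilon$, $N=\lfloor1/(8\eta)\rfloor$, $\iota=\varepsilon/\bar u$ and $x=(t,\sqrt\eta\,a)$. Let $f=8\varepsilon g$, where $g$ is the maximum of

$$I=\iota-4(a_0+a_1+a_2),\qquad \tilde h_j=\beta_ja_{[j]}-\tfrac12\beta_j^2\big(t+\eta\zeta_{j+1}a_{[j+1]}\big),\quad 0\le j\le N.$$

Then $f$ is normalized, $g(0)=\iota$, and $g(1,\mathbf 1/4)\le-1/4$.

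The first cut is $I$. Its target is $(0,s\mathbf 1)$ with $s>\iota$. There $\tilde h_0\ge s(2-4\eta)$, which exceeds $\iota$ and every other piece.

For $j<N$, the target of $\tilde h_j$ is $t(1,v^{j+1})$, where $t=4\varepsilon\beta_j^2/u_k\in[4\iota,1]$. At this point

$$\tilde h_j\ge-t(\beta_j^2/2+1/N),\qquad \tilde h_{j-1}=-t\beta_{j-1}^2/2,\qquad I<-3t,$$

so (∗) applies. As in Lemma 2(a), the unique largest piece is $\tilde h_{j+1}$. Its value is at least $t/2>\iota$, so the step is null. □

**THEOREM 6.** *Let $M\ge1$. Replace Step 3 by any rule that retains at least the same cuts, and discards each nonincumbent cut once its multiplier has been zero in $M$ consecutive master programs. Then Theorem 1 holds for RD on $[0,1]^5$, with a suitable starting point and with $\alpha$ depending on $M$.*

*Proof.* The idea is to insert $M$ idle iterations between consecutive cuts of the cycle. Lemma 2 holds unchanged with four coordinates and residues modulo 4. Use that version with $B=0$, and add a variable $w$. Put $K=M+1$ and $N=\lfloor1/(4K^2\eta)\rfloor$. Let $g$ be the maximum of

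$$I=-8\sum_ia_i,\qquad \hat h_j=h_j-(-1)^j\eta Kw,\qquad R_i^\pm=4^{i+1}(\pm w-i),\quad1\le i\le M.$$

Scale as in Theorem 1, with $G=4^{M+1}$ and $x=(\delta a,\frac12+\delta w)$. For small $\alpha$ we have $N\ge4$, and the box contains $[0,5]^4\times[-K,K]$. Start at $(a,w)=0$. As before, $g(0)=0$, $g(\mathbf 1/4,0)\le-1/4$, and the first two cuts are $I$ and $\hat h_0$.

We claim that for $j<N$ the cut $\hat h_j$ is followed by $R_M^\pm,\dots,R_1^\pm$, with the sign $(-1)^j$, and then by $\hat h_{j+1}$. Call the corresponding $M+1$ master programs phase $j$, and by symmetry let $j$ be even.

The target of $\hat h_j$ is $(v^{j+1},K)$. The target of $(1-\theta)\hat h_j+\theta R_i^+$ is

$$a=(1-\theta)v^{j+1},\qquad w=(1-\theta)K-\theta4^{i+1}/\eta.$$

As $\theta$ runs from 0 to $\eta K/4^{i+1}$, the value of $\hat h_j$ stays in $[-3,0]$, while $R_i^+$ falls from a positive value to at most $-16$. At some $\theta$ the two agree. This point solves the master program with these two cuts, and it has $i-1/4\le w\le i$.

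At all these solutions, the cuts $I$, $R_l^-$ and $R_l^+$ with $l>i$ are strictly below $\hat h_j$. So is $\hat h_{j-1}$, because

$$\hat h_j-\hat h_{j-1}>1/N-4\eta-2\eta K^2>0.$$

Hence the cuts of phase $j-1$ have zero multipliers throughout phase $j$, and they are gone before phase $j+1$. By induction, these solutions are the actual candidates.

If $i-1/4\le w\le i$ and $2\le i\le K$, then $R_{i-1}^+\ge\frac34\,4^i\ge12$. Every other $R_l^\pm$ is at most $\frac12\,4^i$, and every $\hat h_k$ is below 3. So $R_{i-1}^+$ is the next cut.

If $i=1$, only pieces $\hat h_k$ with $k\equiv j+1\pmod4$ can be positive. They have the same term in $w$, and $|a_{[j+1]}-\beta_{j+1}|\le2\theta<1/N$. The largest is therefore $\hat h_{j+1}$, and it is positive.

This proves the claim. Since $g>0$ at every candidate, all steps are null. □

Without constraints, the faces of the orthant must be imitated by cuts, which can themselves be dropped. The slowdown persists, with an exponent that approaches that of Theorem 1 as the dimension grows.

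**THEOREM 7.** *For each $m\ge1$ there is $\alpha_m>0$ with the following property. If $u\varepsilon\le\alpha_m$, there is a normalized $f$, bounded below on $X=\mathbf R^{3m+1}$, for which the origin has error at least $2\varepsilon$, and RD started there keeps it as the incumbent for at least $\alpha_m(u\varepsilon)^{-m/(m+2)}$ iterations.*

The proof is given in Appendix A.

## 6. Summary

For exact cuts and a constant weight, the worst-case complexity of regularized decomposition with multiplier-based cut dropping has been determined on the cube in every fixed dimension $n\ge5$. It equals the dimension-free bound. The same examples need only a constant number of null steps when all cuts are kept. The lower bound of order $\varepsilon^{-3}$ carries over to RSD, and it arises without any sampling noise.

These are worst-case statements, and they do not contradict the favorable experience reported in [14]. They show that this experience cannot be explained by a small first-stage dimension alone. No matching upper bound is claimed for RSD or for the exponent in Theorem 7, and rules that select cuts by criteria other than multipliers and age are not covered.

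## Appendix A. Proof of Theorem 7

Each constraint $a_i\ge0$ is replaced by a chain of $m$ cuts. Each link magnifies a small violation by a factor of order $K$.

*Construction.* Let $A$ be a large constant depending on $m$, and let $K$ be large in terms of $m$ and $A$. Constants in $O(\cdot)$ depend only on $m$. Put

$$\eta=K^{-m},\qquad\delta=A\eta,\qquad N=\lfloor1/\delta\rfloor,\qquad\beta_j=2-j\delta,\qquad s_j=-\beta_j^2/2.$$

Then $\delta\le s_j-s_{j-1}\le2\delta$ for $1\le j\le N$.

The variable $x$ consists of $w\in\mathbf R$ and three blocks $y^0,y^1,y^2\in\mathbf R^m$. Let $\Sigma^i$ be the sum of the entries of $y^i$, and set $y_0^i=0$. The group $H_0$ consists of

$$I=-4w,\qquad I'=2s_0+4w-2\eta\beta_1\Sigma^1.$$

For $1\le j\le N$, the group $H_j$ consists of

$$\begin{aligned}
h_{j,l}&=s_j+\beta_jy_l^{[j]}-Ky_{l-1}^{[j]}-\eta\big(\beta_j\Sigma^{[j]}+\beta_{j+1}\Sigma^{[j+1]}\big),\qquad1\le l\le m,\\
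h_{j,m+1}&=-3-Ky_m^{[j]}.
\end{aligned}$$

Let $g$ be the maximum of these pieces and the constant $-3$. Apply RD to $g$ with weight $\eta$, starting at the origin. We have $g(0)=0$, while $g\le-1/2$ at $w=1/2$, $y=0$. The first cut is $I$. Its target is $w=4/\eta$, $y=0$, where $I'$ is the only positive piece.

For $1\le j\le N$ and $0\le i\le m$, let $M(j,i)$ be the master program centered at the origin with cuts $I$, $H_{j-1}$ and $h_{j,1},\dots,h_{j,i}$. The method has reached $M(1,0)$. We show that it visits the solutions of these programs in lexicographic order.

*Solution of $M(j,i)$.* Let $x$ be the solution and $\nu$ its model value. Write $a,b,c$ for the blocks with indices $[j-1],[j],[j+1]$.

Some convex combination of the cuts in $H_{j-1}$ equals $s_{j-1}+O(\eta)(1+\|x\|)$. For $j=1$ take the average. For $j>1$ take weights proportional to $(\beta_{j-1}/K)^{l-1}$. On the other hand, consider the point

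$$w=-s_{j-1}/4,\qquad a=c=0,\qquad b_l=-2\delta(2K)^{l-1}.$$

It has norm $O(1)$, and every cut of $M(j,i)$ is at most $s_{j-1}+O(\eta)$ there. Comparing master objective values gives

$$\|x\|=O(1),\qquad\nu=s_{j-1}+O(\eta).\tag{8}$$

Denote the multipliers of $I$, $I'$, $h_{j-1,l}$ and $h_{j,l}$ by $\lambda$, $\lambda'$, $\lambda_l$ and $\theta_l$, with value zero for absent cuts. Put $\bar\theta=\sum_l\theta_l$ and $\rho=\bar\theta+2\lambda'+\sum_{l\le m}\lambda_l$. Stationarity in $w$, $c$ and $b$ gives

$$\eta w=4(\lambda-\lambda'),\qquad c_l=\beta_{j+1}\bar\theta,\qquad\beta_j\theta_l-K\theta_{l+1}=\eta(\beta_j\rho-b_l).\tag{9}$$

Since $I\le\nu<0$, we have $w>0$ and hence $\lambda>0$. The last equation gives $\theta_l=O(\eta K^{m-l})$. Thus $\bar\theta=O(1/K)$ and $0\le c_l=O(1/K)$, with $c=0$ when $i=0$.

If $j=1$, then $a=0$, $\lambda'=1/2+O(1/K)$ and $\rho=1+O(\eta)$.

If $j>1$, then $\lambda=O(\eta)$, and stationarity in $a$ gives $K\lambda_{l+1}=\beta_{j-1}\lambda_l+O(\eta)$. Since the multipliers sum to 1,

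$$\lambda_l=(1+O(1/K))(\beta_{j-1}/K)^{l-1}>0,\qquad1\le l\le m+1.$$

Again $\rho=1+O(\eta)$. All cuts of $H_{j-1}$ equal $\nu$, so by (8) we have $Ka_m=O(1)$ and $Ka_{l-1}=\beta_{j-1}a_l+O(\eta)$. Hence $a_l=O(K^{l-m-1})$.

For $l>i$, (9) gives $b_l=\beta_j+O(\eta)$. For $l\le i$, the inequality $h_{j,l}\le\nu$ reads

$$\beta_jb_l\le Kb_{l-1}-\sigma,\qquad\text{where }\ \sigma=s_j-s_{j-1}+O(\eta)\in[\delta/2,3\delta].$$

Thus $b_l<0$, and (9) forces $\theta_l>0$. These inequalities are therefore equalities, and

$$\delta K^{l-1}/2^{l+1}\le-b_l\le3l\,\delta K^{l-1},\qquad l\le i.\tag{10}$$

In particular, every cut of $M(j,i)$ has a positive multiplier and is retained.

*The next cut.* At $x$ we have $I=\nu<0$ and $I'=2s_0-\nu+O(\eta)<0$. By the preceding estimates, $h_{k,l}\le-1/2+O(A/K)$ if $[k]\ne[j]$, and also if $[k]=[j]$ and $l\le i$. If $[k]=[j]$ and $l\ge i+2$, then $h_{k,l}\le O(1)-K/2$. So only the pieces $h_{k,i+1}$ with $[k]=[j]$ can be positive.

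If $i<m$, these pieces equal

$$\beta_k\xi-\beta_k^2/2-Kb_i+\eta\delta\,\Sigma^{[j+1]},\qquad\xi=b_{i+1}-\eta\big(\Sigma^{[j]}+\Sigma^{[j+1]}\big)=\beta_j+O(\eta).$$

Their slopes $\beta_k$ are $3A\eta$ apart. The unique largest is therefore $h_{j,i+1}$, with value at least $1/2-O(\eta)$.

If $i=m$, they are all the same function $h_{j,m+1}$. By (10), its value is at least $A/2^{m+1}-3>0$.

In either case the step is null and the cut $h_{j,i+1}$ is added.

*Dropping the old group.* Suppose $j<N$ and the group $H_j$ has just been completed. At the solution of $M(j+1,0)$, the model value is $s_j+O(\eta)$ and the block $y^{[j-1]}$ is zero. Every cut of $H_{j-1}$ other than $I$ is at most $s_{j-1}+O(\eta)$ there, and so is strictly slack for large $A$. This point is therefore the next candidate, and these cuts are dropped. The induction is complete, and the method takes at least $N$ null steps.

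*Scaling.* All pieces have gradients of norm at most $2K$, so $f(x)=4\varepsilon\,g(x/(8\varepsilon K))$ is normalized. The origin has error at least $2\varepsilon$. The weight $u$ for $f$ corresponds to the weight $16u\varepsilon K^2$ for $g$, which equals $\eta$ when $K^{m+2}=1/(16u\varepsilon)$. This $K$ is large enough when $u\varepsilon\le\alpha_m$, and then

$$N\ge K^m/(2A)\ge\alpha_m(u\varepsilon)^{-m/(m+2)}.\qquad\square$$
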